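# A Dichotomy for AutoAI: When Accurate Components Make a Black-box System Easy to Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

*Automated AI* (AutoAI) is the problem of optimizing a system of *machine learning* (ML) components and black boxes from its end-to-end loss. Its guiding hypothesis is that the local performance of the components makes this search easier. We determine when this is true, with no assumption on the black boxes or their wiring. Give each of $n$ components $K$ locally trained models. Let $s_j$ bound the $L^j$ norm of the number of components that err on a test point, so that $s_1$ bounds the total local loss. If $\sum_j (j s_j)^{-1/2}=\infty$, our algorithm SPLICE estimates the losses of all $K^n$ systems to any fixed accuracy from $n\,\mathrm{polylog}(n)$ system queries, which is nearly optimal. Independent errors of bounded total rate fall in this case. If the series converges, then for every $\gamma>0$ there is a fixed accuracy at which every algorithm needs $\Omega(K^{(1-\gamma)n})$ queries. Small local losses alone are therefore not enough. Noisy evaluation leaves this threshold in place but rules out near-linear algorithms: for $s_j=\Lambda+j$ and accuracy $\epsilon$, the complexity becomes $n^{\Theta(\Lambda+\log(1/\epsilon))}$.

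## 1. Introduction

A deployed ML model usually passes its predictions to other models, to fixed software, or to people. A hospital, for example, may run many diagnostic classifiers whose outputs are weighed by doctors. Training another version of one classifier needs only its local dataset. Learning which versions work best together requires evaluating the whole system, and the number of combinations is exponential.

Chen et al. (2024) named this problem AutoAI and proposed to guide the search by the components' *local losses*. Their algorithm, A-BAD-BO, selects a local loss for each component by *Bayesian optimization* (BO), trains $k$ systems to those losses, and keeps the best. They prove that it has no regret under two assumptions on the unknown system. The best attainable system loss must have bounded norm in a reproducing kernel Hilbert space, and the loss of a randomly trained system must be uniform or truncated exponential above its minimum. They identify scaling with the number of components as a limitation, and give no rate for noisy systems. The question behind their approach remains open: *does knowing that the components are accurate make an otherwise arbitrary system easy to optimize?*

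Other guarantees also rest on assumptions about the system loss, or on more feedback. LLMSelector (Chen et al., 2025) scales linearly with the number of modules when system performance is monotone in module performance. This excludes components that compensate for one another, a main motivation of Chen et al. (2024). Combinatorial BO adopts a low-degree model of the objective (Baptista & Poloczek, 2018), and BO of function networks observes intermediate outputs (Astudillo & Frazier, 2021).

Learning theory offers related tools. Fourier methods learn structured functions in $L^2$ (Kushilevitz & Mansour, 1993; Eskenazis & Ivanisvili, 2022), but an $L^2$ approximation can miss the optimum. Van Doornmalen et al. (2026) study uniform approximation under noise when the function is a low-degree or sparse polynomial. The closest near-linear bound that we know is that of Plevrakis et al. (2024), who approximate the maximum cut of a hidden graph with $\tilde O(n)$ value queries. In our terms, a cut function is a particular system in which two components err at a time.

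Our starting point is that two accurate models rarely disagree. On a typical test point, the system can therefore depend on only a few of our choices, whatever the black boxes do. The difficulty lies in the rare test points on which many components fail together. These contribute little to the loss, yet they can cancel the entire signal from the other points. We find the exact condition under which such cancellation is possible. Our contributions are as follows:

- We show that, under a condition on the moments of the number of errors, the loss of every system is determined to any fixed accuracy by a bounded number of interaction sums (Sec. 3.1).
- We give a subroutine that samples interactions of any fixed order with polylogarithmically many queries (Sec. 3.3). It yields **SPLICE** (**S**ampled **P**robes of **L**ocal **I**nteractions with **C**arleman **E**xtrapolation), whose query count is near-linear in $n$ and independent of the number of model parameters (Sec. 3.4).
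- We prove that the condition is necessary. When it fails, exhaustive search is essentially optimal (Sec. 4).
- We extend the dichotomy to noisy systems and determine the order of the exponent when the number of errors has exponential tails (Sec. 5).

## 2. Preliminaries

### 2.1. Quasi-analytic functions and Fourier coefficients

We use the following form of the Denjoy–Carleman theorem (Hörmander, 1990, Theorem 1.3.8).

**Denjoy–Carleman theorem.** *Let $0<R_1\le R_2\le\cdots$ satisfy $\sum_j 1/R_j=\infty$. Suppose that $W\in C^\infty(\mathbb R)$ and $\sup|W^{(j)}|\le CR_j^j$ for all $j\ge1$. If $W$ and all its derivatives vanish at $0$, then $W=0$.*

For $g:\{\pm1\}^n\to\mathbb R$ and $A\subseteq[n]$, write $\sigma_A\triangleq\prod_{i\in A}\sigma_i$ and $\hat g(A)\triangleq\mathbb E[g(\sigma)\sigma_A]$, with $\sigma$ uniform. Let $\sigma^{\oplus R}$ be $\sigma$ with the coordinates in $R$ flipped, and define
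$$\Delta_Ag(\sigma)\triangleq\sum_{R\subseteq A}(-1)^{|A|-|R|}g(\sigma^{\oplus R}).$$
Each term contributes equally to the following expectation:
$$\mathbb E[\sigma_A\,\Delta_Ag(\sigma)]=(-2)^{|A|}\hat g(A).\tag{1}$$

### 2.2. AutoAI problem setting

A system is a directed acyclic graph with $n\ge3$ ML components, numbered in topological order, and any number of black boxes. Component $i$ has $K\ge2$ candidate models $h_{i,1},\dots,h_{i,K}$. These may come from different seeds, stopping times or architectures. A *configuration* $\theta\in[K]^n$ selects one model per component.

Let $x\sim\mathcal D$ be a test point, including its labels and any randomness used by the system. Component $i$ receives an input $u_i(x,y_1,\dots,y_{i-1})$ and outputs $y_i=h_{i,\theta_i}(u_i)$. The system loss is
$$L(\theta)\triangleq\mathbb E_x\,c(x,y_1,\dots,y_n),\qquad 0\le c\le1.$$
The maps $u_i$ and $c$ represent the black boxes. They are measurable, unknown and otherwise arbitrary. As in Chen et al. (2024), a *system query* returns the single number $L(\theta)$.

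A model *errs* on an input if its output differs from the local label, which may depend on that input and on $x$. Run configuration $\theta'$ on $x$, and let $S(x;\theta,\theta')$ count the components $i$ for which $h_{i,\theta_i}$ errs on the input that component $i$ receives. Thus $\mathbb E_xS$ is the sum of the local 0–1 losses of $\theta$. The argument $\theta'$ matters only for components downstream of other components.

**Definition 2.1.** An *error profile* is a sequence of real numbers $1\le s_1\le s_2\le\cdots$. A system *has profile $s$* if
$$\big(\mathbb E_x\,S(x;\theta,\theta')^j\big)^{1/j}\le s_j\qquad\text{for all }\theta,\theta'\text{ and all }j\ge1.$$

For example, suppose that errors are independent and their probabilities sum to at most $\Lambda$. Then $\mathbb ES^j\le\Lambda\,\mathbb E(S+1)^{j-1}$, and induction gives the profile $s_j=\Lambda+j$. The same moment bound holds for a Poisson variable of mean $\Lambda$.

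Let $Q_\epsilon(n,K,s)$ be the least number of queries with which a randomized algorithm, on every system with profile $s$, returns with probability at least $2/3$ a configuration satisfying $L(\hat\theta)\le\min_\theta L(\theta)+\epsilon$. Its behavior is decided by the condition
$$\sum_{j\ge1}\frac1{\sqrt{j\,s_j}}=\infty.\tag{C}$$

## 3. Introducing SPLICE

SPLICE queries random configurations, measures how small groups of components interact, and extrapolates to configurations far from any that it has queried.

### 3.1. Problem reparameterization

Fix $\theta$ and $\rho\in[0,1]$. Draw $z\in[K]^n$ by setting each $z_i$ independently to $\theta_i$ with probability $\rho$, and to a uniform value otherwise. Let $F_\theta(\rho)\triangleq\mathbb EL(z)$, so that $F_\theta(1)=L(\theta)$.

With $\chi_i(k)\triangleq K\mathbf 1\{k=\theta_i\}-1$, the law of $z_i$ has density $1+\rho\chi_i$ with respect to the uniform law. Hence $F_\theta$ is the polynomial $\sum_jf_j(\theta)\rho^j$, where
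$$f_j(\theta)=\sum_{|A|=j}\mathbb E_{z\text{ uniform}}\Big[L(z)\prod_{i\in A}\chi_i(z_i)\Big].\tag{2}$$
Its degree can be $n$, and truncating it need not approximate $F_\theta(1)$. Under (C), its first few coefficients still determine that value approximately.

**Theorem 3.1.** *Let $s$ satisfy (C) and let $\epsilon\in(0,1)$. There are $T\in\mathbb N$, $\eta\in(0,1)$ and $\Phi:\mathbb R^{T+1}\to[0,1]$, depending only on $s$ and $\epsilon$, such that for every system with profile $s$ and every $\theta$,*
$$\max_{0\le j\le T}|v_j-f_j(\theta)|\le\eta\quad\Longrightarrow\quad|\Phi(v)-L(\theta)|\le\epsilon/2.$$
*For $s_j=\Lambda+j$, one can take $T=O(\Lambda+\log(2/\epsilon))$ and $\eta=(2T)^{-O(T)}$.*

App. A.2 gives the proof. It bounds the $j$-th derivative of $F_\theta(\sin^2\phi)$ by $(O(js_j))^{j/2}$, uniformly in $n$ and $K$, and applies the Denjoy–Carleman theorem. Two earlier ideas inform it. Nacu & Peres (2005) relate the smoothness of a function of a coin's bias to the number of tosses needed to simulate it. Barvinok (2016) evaluates partition functions by continuing a short Taylor expansion.

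### 3.2. Brief algorithm description

The sum (2) has $\binom nj$ terms, so we sample them. For two configurations $a,b$ and $\sigma\in\{\pm1\}^n$, let $z^\sigma_i$ equal $a_i$ if $\sigma_i=1$ and $b_i$ otherwise. Define
$$g_{a,b}(\sigma)\triangleq L(z^\sigma),\qquad w^\theta_{a,b}(A)\triangleq\prod_{i\in A}\big(\chi_i(a_i)-\chi_i(b_i)\big).$$
Then $|w^\theta_{a,b}(A)|\le K^{|A|}$. For independent uniform $a,b,\sigma$, the configurations $z^\sigma$ and $z^{-\sigma}$ are independent and uniform. Also, $\sigma_i(\chi_i(a_i)-\chi_i(b_i))=\chi_i(z_i^\sigma)-\chi_i(z_i^{-\sigma})$. Since each $\chi_i$ has mean zero,
$$f_j(\theta)=\mathbb E_{a,b}\sum_{|A|=j}\hat g_{a,b}(A)\,w^\theta_{a,b}(A).\tag{3}$$
Only the known weights depend on $\theta$. One collection of sampled Fourier coefficients therefore serves all configurations.

### 3.3. Subroutine to sample interactions

Uniform sampling of $A$ fails when the interactions are concentrated on a few unknown sets. Searching for large coefficients fails when they are spread out. The following *probe* handles both cases and those in between. It takes $g=g_{a,b}$, an order $j$, a resolution $H\in\mathbb N$ and a cutoff $M$.

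Draw $\sigma$ uniformly. Independently give each component $i$ a uniform color $\mathrm{col}(i)\in[j]$ and a uniform time $\tau_i\in[0,1)$. For $t\in[0,1]^j$, let $\sigma^t$ be $\sigma$ with the coordinates $\{i:\tau_i<t_{\mathrm{col}(i)}\}$ flipped. For a box $B=\prod_l[t_l^-,t_l^+)$, set
$$\nu(B)\triangleq\sum_{e\in\{\pm1\}^j}e_1\cdots e_j\;g\big(\sigma^{(t_1^{e_1},\dots,t_j^{e_j})}\big).$$
Computing $\nu(B)$ takes $2^j$ queries.

Call $\mathbf i=(i_1,\dots,i_j)$ *rainbow* if $\mathrm{col}(i_l)=l$ for all $l$. Write $A(\mathbf i)$ for its set of entries and $\tau_{\mathbf i}=(\tau_{i_1},\dots,\tau_{i_j})$. Telescoping in each coordinate gives
$$\nu(B)=\sum_{\mathbf i\text{ rainbow}:\ \tau_{\mathbf i}\in B}\nu(\mathbf i),\qquad\nu(\mathbf i)\triangleq\Delta_{A(\mathbf i)}g(\sigma^{\tau_{\mathbf i}}).\tag{4}$$

A *cell* is a dyadic box with all sides $2^{-H}$. A *descent* from a dyadic box repeatedly halves the first side longer than $2^{-H}$ and keeps the half with larger $|\nu|$, taking the lower half in case of equality. It ends in a cell. The probe proceeds as follows.

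1. If two times lie in the same dyadic interval of length $2^{-H}$ (a *collision*), return $V=0$.
2. Draw $(r_1,\dots,r_j)$ uniformly from $\{0,\dots,H\}^j$. Draw a uniform dyadic box with sides $2^{-r_l}$, and descend from it.
3. If the final cell contains no point $\tau_{\mathbf i}$ with $\mathbf i$ rainbow, return $V=0$. Otherwise it contains exactly one.
4. Compute the probability $p(\mathbf i)>0$ that step 2 ends in this cell, by repeating the descent from each of the $(H+1)^j$ dyadic boxes that contain it.
5. If $|\nu(\mathbf i)|>Mp(\mathbf i)$, return $V=0$. Otherwise return
$$\mathbf A=A(\mathbf i),\qquad V=\frac{j^j}{j!\,(-2)^j}\cdot\frac{\sigma_{\mathbf A}\,\nu(\mathbf i)}{p(\mathbf i)}.$$

When $V=0$, the set $\mathbf A$ is immaterial.

**Theorem 3.2.** *Fix any profile $s$, $j\ge1$ and $\delta\in(0,1)$. There are a constant $C=C(s,j,\delta)$ and choices of $H,M$, depending only on $s,j,\delta,n$, with the following property. For every system with profile $s$ and all $a,b$, the probe makes at most $C(\log n)^{j+1}$ queries, its output satisfies $|V|\le C(\log n)^j$, and*
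$$\sum_{|A|=j}\Big|\,\mathbb E\big[V\mathbf 1\{\mathbf A=A\}\big]-\hat g_{a,b}(A)\Big|\le\delta.$$
*If $s_l=\Lambda+l$ for all $l$ and $j,\Lambda\le T$, then $\log C=O(T^4+T^2\log(1/\delta))$.*

The proof, in App. A.3, shows that most of the interaction mass sits at points that dominate a box of volume comparable to their mass. The sides of that box come from the chain rule for probabilities, as at a corner of the Slepian & Wolf (1973) rate region. Division by $p(\mathbf i)$ is the estimator of Horvitz & Thompson (1952). Subsampling at many scales also appears in $\ell_1$ sketches of tensors (Li et al., 2021). Those sketches take linear measurements of a fixed tensor, whereas the probe evaluates a function of unbounded degree.

### 3.4. Using SPLICE to optimize a system

**Algorithm 1: SPLICE**

1. **Input:** $n,K,s,\epsilon$. Take $T,\eta,\Phi$ from Theorem 3.1. Set $\delta=\eta/(2K^T)$, and take $N$ from (9) in App. A.4.
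2. Let $\hat f_0$ be the mean of $L$ over $N$ uniform configurations.
3. For each $j=1,\dots,T$, run $N$ independent probes of order $j$, each with a fresh uniform pair $(a,b)$. Store the tuples $(a,b,\mathbf A,V)$.
4. Define $\hat f_j(\theta)$ as the mean of $V\,w^\theta_{a,b}(\mathbf A)$ over the probes of order $j$.
5. **Return** $\hat L(\theta)\triangleq\Phi(\hat f_0,\hat f_1(\theta),\dots,\hat f_T(\theta))$ and a minimizer $\hat\theta$ of $\hat L$.

### 3.5. Practical considerations

SPLICE uses neither the system graph nor intermediate outputs, and it deploys only the locally trained models. We count system queries and do not bound the time taken by step 5. Some computational cost is unavoidable, since the profile $s_j=2$ already includes Max-Cut, which is NP-hard to approximate to small constant error (Håstad, 2001). Our constants are large, and for general profiles $T$ comes from a compactness argument. The notion of error suits discrete or quantized outputs. It does not cover many small real-valued errors occurring at once.

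## 4. Theoretical Analysis of SPLICE

Our main result shows that SPLICE is nearly optimal for every profile under which substantially beating exhaustive search is possible at all fixed accuracies.

**Theorem 4.1 (Dichotomy).** *Fix an error profile $s$ and $K\ge2$.*

- *(a) Suppose that (C) holds, and fix $\epsilon\in(0,1/2)$. SPLICE makes $O(n(\log n)^{3T+1})$ queries, where $T=T(s,\epsilon)$. With probability at least $1-e^{-n}$,*
$$\max_{\theta\in[K]^n}|\hat L(\theta)-L(\theta)|\le\epsilon/2,\qquad\text{and hence}\qquad L(\hat\theta)\le\min_\theta L(\theta)+\epsilon.$$
*Moreover, $Q_\epsilon(n,K,s)=\Omega(n/\log n)$.*
- *(b) Suppose that (C) fails. For every $\gamma>0$ there is $\epsilon=\epsilon(s,\gamma)>0$ such that, for all $n$,*
$$Q_\epsilon(n,K,s)\ge\tfrac23K^{(1-\gamma)n}-1.$$
*This holds for one layer of components feeding a single black box, even when everything except that black box is known.*

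Apps. A.4 and A.5 prove the two parts. The lower bound hides the optimum behind a flat region, as Feige et al. (2011) do for submodular functions. The new step is to make the loss exactly flat under every profile that violates (C).

The boundary lies slightly beyond exponential tails. The profile $s_j=j\log^2(j+2)$ is on the near-linear side, while $s_j=j\log^{2+\beta}(j+2)$ is on the exponential side for every $\beta>0$. Taking $s_j=j^2$ shows that a total local loss of at most $1$, even together with a bound on every higher moment, can leave the problem exponentially hard.

For exponential tails, all the dependencies are explicit (App. A.4).

**Corollary 4.2.** *Let $s_j=\Lambda+j$ with $\Lambda\ge1$, let $\epsilon\in(0,1/2)$, and put $T_0=\Lambda+\log(2/\epsilon)$. With absolute implied constants,*
$$Q_\epsilon(n,K,s)\le K^{O(T_0^4)}\,n\,(\log n)^{O(T_0)}.$$

Some exponential dependence on $\Lambda$ is necessary, because this profile allows $L$ to be an arbitrary function of $\lfloor\Lambda\rfloor$ of the choices.

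## 5. Extension to noisy ML systems

Suppose now that each query returns an independent random variable in $[0,1]$ with mean $L(\theta)$. This happens when a stochastic system is rerun or fresh test points are drawn. Write $Q^{\rm noisy}_\epsilon$ for the resulting worst-case complexity.

**Theorem 5.1.** *Fix $s$ and $K\ge2$.*

- *(a) If (C) holds, then $Q^{\rm noisy}_\epsilon=O(n^{2T+1})$ for each fixed $\epsilon$, with $T$ as in Theorem 3.1. If (C) fails, the lower bound of Theorem 4.1(b) applies.*
- *(b) If $s_j\to\infty$, then for every integer $t\ge1$ there is $\epsilon>0$ such that $Q^{\rm noisy}_\epsilon\ge(n/t)^t$ for all $n\ge20$.*
- *(c) If $s_j=\Lambda+j$, with $\Lambda\ge1$ and $\epsilon\le1/8$ fixed, then $Q^{\rm noisy}_\epsilon=n^{\Theta(\Lambda+\log(1/\epsilon))}$ as $n\to\infty$, with absolute constants in the exponent.*

App. A.6 contains the proof. Averaging repeated evaluations, as Chen et al. (2024) suggest, removes noise asymptotically. Theorem 5.1 shows that noise can nevertheless cost every algorithm an arbitrarily large power of $n$.

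## 6. Discussion

### 6.1. Comparison with best-of-$k$ sampling

App. A.4 constructs a system with profile $s_j=1$ whose loss is the fraction of choices that differ from a hidden configuration. All its models have the same local loss, so a search over local losses cannot distinguish them. Suppose that training returns each of $K=2$ models with equal probability. By Hoeffding's inequality, the best of $k$ independently trained systems has loss at most $1/4$ with probability at most $ke^{-n/8}$. The subroutine of A-BAD-BO thus needs exponentially many queries here, while SPLICE needs $n\,\mathrm{polylog}(n)$. This system lies outside the sampling assumptions of Chen et al. (2024).

### 6.2. Relation to optimization over all parameters

Our benchmark is the best combination of the trained models. To compare it with any system $h^*$, such as a global optimum over all parameters, let $d_i$ be the probability that a newly trained model disagrees with $h_i^*$ on the input it would receive in $h^*$. Suppose that $d_i\le\bar d_i$ always, and that $d_i\le\epsilon\bar d_i$ with probability at least $p$ over training. Two systems behave identically until their first disagreement. With $K$ independent training runs per component, a union bound therefore gives
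$$\mathbb E\min_\theta L(\theta)\le L(h^*)+\big(\epsilon+(1-p)^K\big)\sum_i\bar d_i.$$
When $\sum_i\bar d_i$ is bounded, $K=O(p^{-1}\log(1/\epsilon))$ runs give a gap of $O(\epsilon)$, independently of $n$.

### 6.3. Hidden constraint satisfaction problems

Let $L$ be an unknown convex combination of $[0,1]$-valued constraints on $[K]^n$, each involving at most $t$ variables. This is a system with profile $s_j=t$, in which a test point is a constraint. Since $F_\theta$ has degree at most $t$, we may take $T=t$, $\Phi(v)=\sum_jv_j$ and $\eta=\epsilon/(2t+2)$. Thus $O(n(\log n)^{3t+1})$ value queries learn $L$ uniformly to any fixed additive error. For additive error, this extends the near-linear bound of Plevrakis et al. (2024) from cuts to all constraints of fixed arity and alphabet.

## 7. Conclusion

Accurate components make an arbitrary black-box system optimizable with near-linearly many queries exactly when their error profile satisfies (C). The deciding quantity is how often many components fail together, which individual local losses do not record. Our lower bounds concern the aggregate loss used in AutoAI, and do not apply when per-example losses are revealed. Two questions remain open: whether the exponent $T_0^4$ in Corollary 4.2 can be reduced to $T_0$, and what replaces (C) for real-valued errors.

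## References

Astudillo, R. and Frazier, P. Bayesian optimization of function networks. In *Proc. NeurIPS*, 2021.

Baptista, R. and Poloczek, M. Bayesian optimization of combinatorial structures. In *Proc. ICML*, 2018.

Barvinok, A. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

Chen, L., Davis, J. Q., Hanin, B., Bailis, P., Zaharia, M., Zou, J., and Stoica, I. Optimizing model selection for compound AI systems. *arXiv:2502.14815*, 2025.

Chen, Z., Foo, C.-S., and Low, B. K. H. Towards AutoAI: Optimizing a machine learning system with black-box and differentiable components. In *Proc. ICML*, 2024.

Eskenazis, A. and Ivanisvili, P. Learning low-degree functions from a logarithmic number of random queries. In *Proc. STOC*, 2022.

Feige, U., Mirrokni, V. S., and Vondrák, J. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4), 2011.

Håstad, J. Some optimal inapproximability results. *Journal of the ACM*, 48(4), 2001.

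Hörmander, L. *The Analysis of Linear Partial Differential Operators I*. Springer, 2nd edition, 1990.

Horvitz, D. G. and Thompson, D. J. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47(260), 1952.

Kushilevitz, E. and Mansour, Y. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22(6), 1993.

Li, Y., Woodruff, D. P., and Yasuda, T. Exponentially improved dimensionality reduction for $\ell_1$: Subspace embeddings and independence testing. In *Proc. COLT*, 2021.

Nacu, Ş. and Peres, Y. Fast simulation of new coins from old. *Annals of Applied Probability*, 15(1A):93–115, 2005.

Plevrakis, O., Ragavan, S., and Weinberg, S. M. On the cut-query complexity of approximating max-cut. *arXiv:2211.04506*, 2024.

Slepian, D. and Wolf, J. K. Noiseless coding of correlated information sources. *IEEE Transactions on Information Theory*, 19(4), 1973.

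van Doornmalen, J., Molina, M., Verdugo, V., and Verschae, J. Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. *arXiv:2606.17319*, 2026.

## A. Proofs

### A.1. Systems as averages of decision trees

Fix a system with profile $s$ and configurations $a,b$. Write $g=g_{a,b}=\mathbb E_xg_x$, where $g_x(\sigma)$ is the loss of $z^\sigma$ on $x$.

Evaluate the components in order. At component $i$, read $\sigma_i$ only if $h_{i,a_i}$ and $h_{i,b_i}$ give different outputs on the current input. This is a decision tree for $g_x$. Let $U(x,\sigma)$ be the set of coordinates that it reads. Whether $i\in U(x,\sigma)$ depends only on $x$ and $\sigma_1,\dots,\sigma_{i-1}$.

If two models disagree, at least one errs. Hence $|U(x,\sigma)|\le S(x;a,z^\sigma)+S(x;b,z^\sigma)$, and Minkowski's inequality gives
$$\mathbb E_x|U(x,\sigma)|^q\le(2s_q)^q\qquad\text{for all }\sigma\text{ and all integers }q\ge1.\tag{5}$$

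### A.2. Proof of Theorem 3.1

Put $M_j\triangleq4(44js_j)^{j/2}$. Let $\mathcal P$ be the set of real polynomials $F$ for which $G(\phi)=F(\sin^2\phi)$ satisfies $0\le G\le1$ and $|G^{(j)}|\le M_j$ on $\mathbb R$ for all $j\ge1$.

**Lemma A.1.** *For every system with profile $s$ and every $\theta$, we have $F_\theta\in\mathcal P$.*

*Proof.* Take $a=\theta$, fix $b$, and let $F(\rho)=\mathbb Eg(\sigma)$, where the $\sigma_i$ independently equal $1$ with probability $\rho$. Then $F_\theta$ is the average of $F$ over uniform $b$. Since $\mathcal P$ is convex, it suffices to treat $F$.

For a leaf of the tree of $x$, let $c\in[0,1]$ be its value and let $n_\pm$ count the answers $\pm1$ on its path. For complex $\zeta$,
$$G(\zeta)=\mathbb E_x\sum_{\text{leaves}}c\,(\sin^2\zeta)^{n_+}(\cos^2\zeta)^{n_-}.$$
Fix $j\ge1$ and set $D_r=2^{r+2}s_j$. Write $G=\sum_{r\ge0}G_r$, where $G_0$ collects the leaves of depth at most $D_0$, and $G_r$ those of depth in $(D_{r-1},D_r]$. By (5) and Markov's inequality, any fixed $\sigma$ reaches a leaf of group $r$ with probability at most $2^{-rj}$ over $x$.

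Let $y=\operatorname{Im}\zeta$. Then $|\sin\zeta|^2+|\cos\zeta|^2=\cosh2y\le e^{2y^2}$. Put $\rho'=|\sin\zeta|^2/\cosh2y$, which does not depend on $x$. The term of a leaf in group $r$ has modulus at most $e^{2y^2D_r}(\rho')^{n_+}(1-\rho')^{n_-}$. The last two factors give the probability of reaching that leaf under bias $\rho'$. Therefore
$$|G_r(\zeta)|\le2^{-rj}e^{2y^2D_r}.$$
Cauchy's estimate on a circle of radius $\sqrt{j/(4D_r)}$ around a real $\phi$ gives
$$|G_r^{(j)}(\phi)|\le j!\,(4eD_r/j)^{j/2}\,2^{-rj}\le(16e\,js_j)^{j/2}\,2^{-rj/2}.$$
Summing over $r$ proves the lemma. □

For $T\ge1$, set $\eta_T=2^{-T}/(2(T+1)T^T)$. Suppose that the coefficients of $F,\tilde F\in\mathcal P$ differ by at most $2\eta_T$ in degrees $0,\dots,T$, and let $W(\phi)=(F-\tilde F)(\sin^2\phi)$. The $j$-th derivative of $\sin^{2i}\phi$ at $0$ vanishes if $2i>j$. Otherwise, expanding in exponentials bounds it by $(2i)^j$. Hence
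$$|W^{(j)}(0)|\le2^{-T}\ \ (0\le j\le T),\qquad|W|\le1,\qquad|W^{(j)}|\le2M_j\ \ (j\ge1).\tag{6}$$

We claim that for some $T$, (6) forces $|W(\pi/2)|\le\epsilon/2$. Otherwise choose a counterexample $W_T$ for each $T$. By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence converges locally uniformly together with all derivatives. The limit $W$ satisfies $|W^{(j)}|\le2M_j$, vanishes to infinite order at $0$, and has $|W(\pi/2)|\ge\epsilon/2$. Under (C), this contradicts the Denjoy–Carleman theorem with $R_j=\sqrt{44js_j}$.

Take this $T$ and $\eta=\eta_T$. Let $\Phi(v)$ be the supremum of $F(1)$ over those $F\in\mathcal P$ whose first $T+1$ coefficients are within $\eta$ of $v$, or $0$ if there are none. Under the hypothesis of the theorem, $F_\theta$ is one such polynomial, and any other differs from it at $1$ by at most $\epsilon/2$. This proves the first assertion.

Now let $s_j=\Lambda+j$. From $j!\ge(j/e)^j$ and $(1+\Lambda/j)^j\le e^\Lambda$, we get $M_j/j!\le4\cdot19^je^{\Lambda/2}$. The function $W$ is entire. Taylor expansion at real points gives $|W|\le B\triangleq9e^{\Lambda/2}$ on the strip $|\operatorname{Im}\zeta|\le y_0\triangleq1/38$.

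By (6) and Cauchy's estimates, $|W|\le2B\,2^{-T}$ on the disc $|\zeta|\le y_0/2$. Apply Hadamard's three-circles theorem with radii $y_0/2$, $3y_0/4$ and $y_0$, move the center by $y_0/4$, and repeat. After an absolute number of steps we obtain $|W(\pi/2)|\le2B\,2^{-c_0T}$, with $c_0>0$ absolute. So $T=O(\Lambda+\log(2/\epsilon))$ suffices. □

### A.3. Proof of Theorem 3.2

We first bound the differences $\Delta_Ag$ by fixed weights of bounded total mass, up to a small error.

**Lemma A.2.** *For all integers $D,q\ge1$, there are numbers $m_A\ge0$ such that*
$$\sum_{|A|=j}m_A\le\frac{2^{j(D+1)}}{j!},\qquad\sum_{|A|=j}\mathbb E_\sigma\big(|\Delta_Ag(\sigma)|-m_A\big)_+\le\frac{2^{j^2}(2s_{j+q})^{j+q}}{D^q}.$$

*Proof.* Split $g_x=g_x^{\le}+g_x^{>}$, where $g_x^{>}(\sigma)=g_x(\sigma)\mathbf 1\{|U(x,\sigma)|>D\}$. A tree of depth at most $D$ computes $g_x^{\le}$, so this function depends on a set $J_x$ of at most $2^D$ coordinates. Put $m_A=2^j\,\mathbb P_x(A\subseteq J_x)$. This gives the first bound, and also
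$$(|\Delta_Ag|-m_A)_+\le\mathbb E_x|\Delta_Ag_x^{>}|.$$

Call $A$ *active* at $(x,\sigma)$ if each $i\in A$ lies in $U(x,\sigma^{\oplus R})$ for some $R\subseteq A$. If $A$ is not active, flipping some $i\in A$ never changes the leaf on this subcube, and $\Delta_Ag_x^{>}(\sigma)=0$. Activity is unchanged by flipping coordinates in $A$. Define
$$N_l(q)\triangleq\sum_{|A|=l}\mathbb E_{x,\sigma}\big[\mathbf 1\{A\text{ active}\}\,|U(x,\sigma)|^q\big].$$
Since $0\le g_x^{>}\le(|U|/D)^q$, the second sum in the lemma is at most $2^jN_j(q)/D^q$.

Suppose that $A$ is active, let $i$ be its largest element, and put $A'=A\setminus\{i\}$. Whether a coordinate is read depends only on earlier coordinates. So $A'$ is active, and $i\in U(x,\sigma^{\oplus R})$ for some $R\subseteq A'$. Therefore
$$N_l(q)\le\sum_{|A'|=l-1}\sum_{R\subseteq A'}\mathbb E\big[\mathbf 1\{A'\text{ active}\}\,|U(x,\sigma)|^q\,|U(x,\sigma^{\oplus R})|\big]\le2^{l-1}N_{l-1}(q+1).$$
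The last step uses Hölder's inequality and invariance under flipping $R$. Iterating and applying (5) to $N_0$ gives $N_j(q)\le2^{j(j-1)/2}(2s_{j+q})^{j+q}$. Finally, $j+j(j-1)/2\le j^2$. □

**Parameters.** Let $\delta'=2^{-j-2}\delta$. Choose $q$ and $D$, depending only on $s,j,\delta$, so that the second bound in Lemma A.2 is at most $\delta'$. Set
$$\bar m=1+j!+2^{j(D+1)},\qquad\alpha=\frac{\delta'}{2^j\bar m},$$
$$H=\Big\lceil\log_2\frac{\bar m\,n^{j+2}}{\alpha}\Big\rceil,\qquad M=2\bar m\,(2/\alpha)^j(H+1)^j.$$
A descent takes at most $2^{j+1}jH$ queries, the probe makes at most $(H+1)^j+1$ descents, and $|V|\le2^jM$. This gives the bounds on the query count and on $|V|$.

For $s_l=\Lambda+l$ with $j,\Lambda\le T$, take $D=\lceil4s_{j+q}\rceil$. The second bound in Lemma A.2 is then at most $2^{j^2-q}(2s_{j+q})^j$, so $q=O(T^2+\log(1/\delta))$ suffices. Consequently $\log\bar m$ and $\log(1/\alpha)$ are $O(Tq)$, and $\log C=O(T^2q)$.

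**The bias.** Given the colors and times, $\sigma^{\tau_{\mathbf i}}$ is uniform and agrees with $\sigma$ on $A(\mathbf i)$. A fixed $j$-set receives all $j$ colors with probability $j!/j^j$. Given $\sigma$, the colors and the times, the cell of $\mathbf i$ is reached with probability $p(\mathbf i)$.

Call a rainbow tuple *discarded* if a collision occurs or $|\nu(\mathbf i)|>Mp(\mathbf i)$. By (1) and (4), discarded tuples are the only source of bias. Since $j^j/(j!\,2^j)\le2^j$, the sum in the theorem is at most
$$2^j\;\mathbb E\sum_{\mathbf i\text{ discarded}}|\nu(\mathbf i)|.\tag{7}$$
It remains to bound this expectation by $4\delta'$.

**Weights and boxes.** For $\mathbf i\in[n]^j$ with distinct entries and $A=A(\mathbf i)$, define
$$\mu(\mathbf i)=n^{-j}+m_A+\mathbb E_\sigma(|\Delta_Ag|-m_A)_+.$$
Put $\mu(\mathbf i)=n^{-j}$ for all other tuples. These weights are deterministic, and their sum is at most $\bar m$. For rainbow $\mathbf i$,
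$$\mathbb E\big[\,|\nu(\mathbf i)|\ \big|\ \text{colors, times}\big]\le\mu(\mathbf i).\tag{8}$$
Normalize $\mu$ to a probability distribution, and let $\mu_l(\mathbf i)$ be the conditional probability of $i_l$ given $i_1,\dots,i_{l-1}$. Then $\prod_l\mu_l(\mathbf i)\ge\mu(\mathbf i)/\bar m\ge n^{-j}/\bar m$.

For rainbow $\mathbf i$, let $B_{\mathbf i}$ be the dyadic box containing $\tau_{\mathbf i}$ whose $l$-th side has length in $(\alpha\mu_l(\mathbf i)/2,\ \alpha\mu_l(\mathbf i)]$. By the choice of $H$, every side is at least $2^{-H}$. Define the *interference*
$$I(\mathbf i)=\sum_{\mathbf i'\ne\mathbf i\text{ rainbow}:\ \tau_{\mathbf i'}\in B_{\mathbf i}}|\nu(\mathbf i')|.$$

**Interference is small.** Condition on the colors. Suppose that two rainbow tuples $\mathbf i,\mathbf i'$ differ exactly in the positions $J\ne\emptyset$. The indices $i'_l$ with $l\in J$ are distinct and do not occur in $\mathbf i$. Hence $\tau_{\mathbf i'}\in B_{\mathbf i}$ with probability at most $\prod_{l\in J}\alpha\mu_l(\mathbf i)$. Using (8), and then extending the sums to all tuples,
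$$\mathbb E\sum_{\mathbf i\text{ rainbow}}I(\mathbf i)\le\sum_{J\ne\emptyset}\alpha^{|J|}\sum_{\mathbf i'}\mu(\mathbf i')\sum_{\mathbf i:\ i_l=i'_l\ \forall l\notin J}\ \prod_{l\in J}\mu_l(\mathbf i).$$
The innermost sum equals $1$. To see this, sum over the $i_l$ with $l\in J$ in decreasing order of $l$. At each step only the factor $\mu_l$ depends on $i_l$, and it sums to $1$. The total is therefore at most $2^j\alpha\bar m=\delta'$.

**Dominant points are found.** Suppose that $|\nu(\mathbf i)|>I(\mathbf i)$. At every step of the descent from $B_{\mathbf i}$, the triangle inequality shows that the half containing $\tau_{\mathbf i}$ has strictly larger $|\nu|$. Thus
$$p(\mathbf i)\ge\frac{\operatorname{vol}(B_{\mathbf i})}{(H+1)^j}\ge\frac{(\alpha/2)^j\mu(\mathbf i)}{\bar m\,(H+1)^j}=\frac{2\mu(\mathbf i)}M.$$

Every discarded tuple therefore falls under one of three cases.

- A collision occurs. This event depends only on the times and has probability at most $n^22^{-H}$. By (8), it contributes at most $\bar mn^22^{-H}\le\delta'$.
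- $|\nu(\mathbf i)|\le I(\mathbf i)$. These tuples contribute at most $\delta'$.
- $|\nu(\mathbf i)|>2\mu(\mathbf i)$. Then $|\nu(\mathbf i)|\le2(|\nu(\mathbf i)|-m_{A(\mathbf i)})_+$. Each set has at most one rainbow ordering, so by Lemma A.2 these tuples contribute at most $2\delta'$.

Hence (7) is at most $2^j\cdot4\delta'=\delta$. □

### A.4. Proofs of Theorem 4.1(a) and Corollary 4.2

Let $C\ge1$ bound the constants of Theorem 3.2 for $j\le T$. Put $B=CK^T(\log n)^T$ and
$$N=\big\lceil8B^2\eta^{-2}\big(n+n\log K+\log(2T+2)\big)\big\rceil.\tag{9}$$
For each $\theta$ and $j\le T$, the estimate $\hat f_j(\theta)$ is a mean of $N$ independent variables bounded in absolute value by $B$. By (3) and Theorem 3.2, its bias is at most $K^T\delta=\eta/2$. By Hoeffding's inequality, it deviates from its mean by more than $\eta/2$ with probability at most $2\exp(-N\eta^2/(8B^2))$.

A union bound over the $(T+1)K^n$ pairs $(j,\theta)$ shows that all estimates are accurate to within $\eta$ with probability at least $1-e^{-n}$. Theorem 3.1 then gives the uniform guarantee. The number of queries is at most
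$$(T+1)\,N\,C(\log n)^{T+1}=O\big(n(\log n)^{3T+1}\big).$$

For Corollary 4.2, take $T=\Theta(T_0)$ with $T\ge\Lambda$. Then $\log(1/\eta)$ and $\log(1/\delta)$ are $O(T\log(TK))$, so $\log C=O(T^4\log K)$. Substituting into (9) gives the claim.

**List systems.** All our lower bounds use the following construction. A test point contains a list of indices, and component $i$ sees only whether $i$ is listed. The local label is always $0$. Model $k$ outputs $k$ if its component is listed, and $0$ otherwise. The error count is thus at most the length of the list. A single black box computes the loss, which can be any function of the test point and of the choices $\theta_i$ at the listed indices.

To prove the bound $\Omega(n/\log n)$, draw $\theta^*$ uniformly. Let the list be one uniform index $i$, and let the loss be $\mathbf 1\{\theta_i\ne\theta_i^*\}$. Then $L(\theta)=\operatorname{dist}(\theta,\theta^*)/n$, where $\operatorname{dist}$ is Hamming distance. With its random seed fixed, an algorithm making $Q$ queries has at most $(n+1)^Q$ possible outputs. Each is $\epsilon$-optimal with probability at most $e^{-2(1/2-\epsilon)^2n}$ over $\theta^*$. Success probability $2/3$ therefore requires $Q=\Omega(n/\log n)$. □

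### A.5. Proof of Theorem 4.1(b)

Choose $\beta\in(0,1)$ so small that $H_2(\beta/2)+\beta/2\le\gamma$, where $H_2$ is the binary entropy in bits. A Hamming ball of radius $\beta n/2$ in $[K]^n$ then has at most $K^{\gamma n}$ elements. We construct a list system whose loss is constant outside such a ball.

**Step 1: a bump function.** The sequence $e_l=(\lceil l/8\rceil\,s_{\lceil l/8\rceil})^{-1/2}$ is nonincreasing, and it is summable because (C) fails. By dominated convergence, there are indices $l_m$ with $\sum_l\min(e_l,e_{l_m})\le\beta2^{-m}$. Define
$$1/r_l=\sum_{m\ge1}\min(e_l,e_{l_m}).$$
Then $r_l$ is nondecreasing, $\sum_l1/r_l\le\beta$, and $r_le_l\to0$. The first two properties give $r_l>l$, and the third gives $r_{8j}^2/j=o(s_j)$. In particular $s_j\to\infty$, and
$$v_j\triangleq e^4\max_{l\le j}\frac{r_{8l}^2}{l}\qquad\text{satisfies}\qquad j\le v_j=o(s_j).$$

Following the classical construction (Hörmander, 1990, Sec. 1.3), let $\psi$ be the density of $\sum_lX_l/r_l$, where the $X_l$ are independent and uniform on $[-1,1]$. For $\xi\ge1$, its characteristic function is bounded in modulus by
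$$P_\xi\triangleq\prod_l\min(1,r_l/\xi)\le(r_m/\xi)^m\qquad\text{for every }m\ge1.$$
So $\psi$ is smooth, and it vanishes outside $(-\beta,\beta)$. It is even and log-concave, which gives $\psi(0)>0$. On $[-\pi,\pi]$ it has the expansion
$$\psi(v)=\frac1{2\pi}+\sum_{\xi=1}^\infty\psi_\xi\cos(\xi v),\qquad|\psi_\xi|\le P_\xi.$$
Taking $m=8$ above shows that $Z\triangleq\sum_\xi P_\xi^{1/4}<\infty$.

**Step 2: a list length for each frequency.** Let $N_\xi=\min\{l:r_l>\xi/e^2\}$. Then $1\le N_\xi\le\xi$ and $P_\xi\le e^{-2(N_\xi-1)}$. Define
$$\kappa_\xi=\frac{\xi^2}{N_\xi},\qquad\omega_\xi=\arcsin\frac{\xi}{\kappa_\xi},\qquad\lambda_\xi=\kappa_\xi(1-\cos\omega_\xi),\qquad w_\xi=|\psi_\xi|\,e^{\lambda_\xi}.$$
Since $\lambda_\xi\le\kappa_\xi\sin^2\omega_\xi=N_\xi$, we have $w_\xi\le eP_\xi^{1/2}$.

We claim that $P_\xi^{1/4}\kappa_\xi^j\le v_j^j$ for all $j\ge1$. If $N_\xi\ge j$, use $P_\xi^{1/4}\le(r_{8j}/\xi)^{2j}$ to bound the left side by $(r_{8j}^2/j)^j$. If $N_\xi<j$, then $\kappa_\xi<e^4r_{N_\xi}^2/N_\xi\le v_j$, and $P_\xi\le1$. This proves the claim. Together with $j\le v_j$, it gives
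$$\sum_\xi w_\xi(\kappa_\xi+j)^j\le eZ\,(2v_j)^j.$$
We have $2v_j\le s_j$ for all large $j$. Hence there is $\alpha>0$, depending only on $s$ and $\beta$, such that
$$\alpha\sum_\xi w_\xi\le1,\qquad\alpha\sum_\xi w_\xi(\kappa_\xi+j)^j\le s_j^j\quad\text{for all }j\ge1.\tag{10}$$

**Step 3: the system.** Fix a hidden $\theta^*\in[K]^n$. With probability $\alpha w_\xi$, a test point has type $\xi$. Its list then consists of $m\sim\mathrm{Poisson}(\kappa_\xi)$ independent uniform indices $i_1,\dots,i_m$. Put $\sigma_l=1$ if $\theta_{i_l}=\theta^*_{i_l}$, and $\sigma_l=-1$ otherwise. The loss is
$$\frac12-\frac12\operatorname{sgn}(\psi_\xi)\cos\Big(\omega_\xi\sum_{l=1}^m\sigma_l-\xi\Big).$$
With the remaining probability, the list is empty and the loss is $1/2$. By (10) and the Poisson moment bound in Sec. 2.2, this system has profile $s$.

Let $\rho=1-2\operatorname{dist}(\theta,\theta^*)/n$, the mean of each $\sigma_l$. Conditionally on type $\xi$,
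$$\mathbb E\,e^{\mathrm i\omega_\xi\sum_l\sigma_l}=\exp\big(\kappa_\xi(\cos\omega_\xi+\mathrm i\rho\sin\omega_\xi-1)\big)=e^{-\lambda_\xi}e^{\mathrm i\xi\rho}.$$
Since $\rho-1\in[-\pi,\pi]$, summing over the types gives
$$L(\theta)=\frac12-\frac\alpha2\sum_\xi\psi_\xi\cos\big(\xi(\rho-1)\big)=L_0-\frac\alpha2\,\psi\Big(\frac{2\operatorname{dist}(\theta,\theta^*)}n\Big),$$
where $L_0=1/2+\alpha/(4\pi)$. A finite weighted test set gives the same function: merge the test points that list the same set of indices, and average their losses.

**Step 4: the query bound.** Take $\epsilon=\alpha\psi(0)/4$ and draw $\theta^*$ uniformly. Outside the ball of radius $\beta n/2$ around $\theta^*$, the loss equals $L_0$ and no configuration is $\epsilon$-optimal.

Run the algorithm with every query answered by $L_0$. Its $Q$ queries and its output are independent of $\theta^*$. Unless one of these $Q+1$ points lies in the ball, the real run is identical and fails. The success probability is therefore at most $(Q+1)K^{(\gamma-1)n}$. □

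### A.6. Proof of Theorem 5.1

**(a)** Query a uniform $z$ and let $Y$ be the response. By (2), $Y\sum_{|A|=j}\prod_{i\in A}\chi_i(z_i)$ is an unbiased estimate of $f_j(\theta)$, bounded in absolute value by $(nK)^j$. By Hoeffding's inequality and a union bound,
$$O\big((nK)^{2T}\eta^{-2}(n\log K+\log(2T))\big)$$
queries estimate every $f_j(\theta)$ with $j\le T$ to within $\eta$, with probability at least $2/3$. Theorem 3.1 finishes the upper bound. The lower bound transfers because an exact value can be used to simulate a Bernoulli response.

**(b)** Let $p_0=\min\{1,\inf_j(s_j/t)^j\}$, which is positive because $s_j\to\infty$. Write $z_i=1$ if $\theta_i=1$ and $z_i=-1$ otherwise, and draw $z^*\in\{\pm1\}^n$ uniformly.

With probability $p_0$, a test point lists $t$ independent uniform indices and has loss $\frac12-\frac14\prod_lz_{i_l}z^*_{i_l}$. Otherwise its list is empty and its loss is $1/2$. This system has profile $s$, and
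$$L(\theta)=\tfrac12-\tfrac{p_0}4\rho^t,\qquad\rho=\langle z,z^*\rangle/n.$$
Let the responses be Bernoulli with mean $L(\theta)$, and take any $\epsilon\le p_0/8$. An $\epsilon$-optimal output must have $|\rho|\ge1/2$.

Let $\mathbb P_0$ be the law of the run when all responses are fair coins. Under $\mathbb P_0$, the output has $|\rho|\ge1/2$ with probability at most $2e^{-n/8}\le1/6$. For $|\Delta|\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\Delta))\le4\Delta^2$. For fixed $z$, we also have $\mathbb E_{z^*}\rho^{2t}\le(2t-1)!!/n^t\le(t/n)^t$. The chain rule gives
$$\mathbb E_{z^*}\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{z^*})\le\tfrac14Q\,(t/n)^t.$$
By Pinsker's and Jensen's inequalities, the success probability is at most $\frac16+\sqrt{Q(t/n)^t/8}$. Reaching $2/3$ requires $Q\ge(n/t)^t$.

**(c)** The upper bound follows from (a) and the explicit $T$ in Theorem 3.1. For $s_j=\Lambda+j$, we have $p_0=1$ when $t\le\Lambda$. We also have $p_0\ge e^{-t/e}$ for every $t$, because $(t/j)^j\le e^{t/e}$. So (b) applies with
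$$t=\max\big\{\lfloor\Lambda\rfloor,\ \lfloor e\log(1/(8\epsilon))\rfloor\big\}=\Omega\big(\Lambda+\log(1/\epsilon)\big).\qquad\square$$
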